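\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{\bf Convergence rates and finite convergence of the moment hierarchy for extremal invariant measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korda, Henrion and Mezi\'c proved that the minimum of a convex functional over the invariant measures of a polynomial map is the limit of a hierarchy of semidefinite programs. We determine how fast this hierarchy converges. For every polynomial map, a feasible point of the relaxation of order $k$ yields an explicit probability measure that is invariant up to an error $O(1/k)$. If the chain recurrent set is hyperbolic and isolated, the feasible moments and the optimal values converge at the rate $O(1/k)$, in every dimension and with no constraint qualification. For the same systems the hierarchy is exact at a finite order for a $C^1$-open and dense set of polynomial observables. The exponent in the rate is optimal, already for the doubling map and an observable of degree one. Without hyperbolicity there is no rate at all: convergence can be arbitrarily slow for a quadratic map of a convex body.
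\end{abstract}

\section{Introduction}
We study the speed of convergence of the method of Korda, Henrion and Mezi\'c~\cite{khm} for computing extremal invariant measures of a polynomial map. Their relaxation of order $k$ is a semidefinite program in which invariance is tested against polynomials of degree at most $k$. Their main result~\cite[Theorem~2]{khm} is that the optimal values converge, and that the minimizers converge when the extremal measure is unique. The proof is by compactness and gives no estimate of the error.

We first show how to turn any feasible point of the relaxation into a nonnegative measure that violates invariance and the state constraints by $O(1/k)$. This needs no assumption on the dynamics. For hyperbolic systems, invertible or not, we deduce that the whole feasible set is within $O(1/k)$ of the set of invariant measures. The optimal values then converge at the rate $O(1/k)$ for every real-valued convex function of finitely many moments. The exponent depends neither on the dimension nor on the description of the state space. In one variable the result covers an open and dense set of polynomial maps of each degree at least two.

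For most linear objectives much more is true. We prove that, for the same systems, the hierarchy has \emph{finite convergence} for a set of polynomial observables that is open and dense in the $C^1$ norm, and that it then returns the exact moments of a periodic orbit. This is a dynamical counterpart of Nie's theorem~\cite{nie} for polynomial optimization.

Two examples show the limits of these results. For the doubling map and an explicit observable of degree one the error is $k^{-1-o(1)}$, and our bound in its uniform form is attained up to a constant. For a family of quadratic maps of a convex body in $\Rb^7$ the error can exceed any prescribed null sequence infinitely often. Thus no rate holds under the hypotheses of~\cite{khm} alone.

The related hierarchies of~\cite{henrion,magron} and the dual bounds on time averages of~\cite{tobasco,lakshmi} also come with asymptotic guarantees. We know of no earlier rate, lower bound or generic exactness result for the hierarchy of~\cite{khm}. Rates are available for other moment problems. For optimal control, volume computation and exit locations they are obtained in~\cite{khj,stl} by combining polynomial approximation with an effective Positivstellensatz. The rates of~\cite{gm} allow countably many constraints but assume that the dual optimum is attained, which fails in both of our examples. For the minimization of one fixed polynomial, the optimal worst-case rate $(\log k)^4/k^2$ was announced in~\cite{optimal}. Our examples show that this rate does not extend to invariant measures.

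We use several ideas from earlier work. The reconstruction rests on the polynomial kernel method of Fang and Fawzi~\cite{fang}, applied here to polynomials of degree proportional to $k$, and it treats the constraints by a univariate penalty in the spirit of~\cite{baldi}. The passage from almost invariant to invariant measures is a Lipschitz version of the Ma\~n\'e lemma. Such versions are due to Bousch~\cite{bousch11} and to Su, Thieullen and Yu~\cite{sty}, and we adapt the argument of the latter. That generic observables have periodic minimizing measures was proved by Contreras~\cite{contreras} and by Huang, Lian, Ma, Xu and Zhang~\cite{hlmxz}; what we add is an exact polynomial certificate. The observable in our first example belongs to the family studied in~\cite{bousch00}, and the lower bound is a quantitative relative of the obstruction to $C^1$ sub-actions found by Bousch and Jenkinson~\cite{bj}.

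Sections~\ref{sec:prob} and~\ref{sec:hier} recall the problem and its relaxations, and Section~\ref{sec:rec} constructs the almost invariant measure. The rate is proved in Section~\ref{sec:rate} and finite convergence in Section~\ref{sec:finite}. Section~\ref{sec:ex} contains the two examples.

\section{Problem statement}\label{sec:prob}
Consider the system $x^+=T(x)$, where $T:\Rb^n\to\Rb^n$ is polynomial of degree at most $D$ with $D\ge1$, and a compact set
\[
X=\{x\in\Rb^n : g_i(x)\ge0,\ i=1,\dots,n_g\}
\]
defined by nonconstant polynomials. We do not require $T(X)\subset X$. Let $\Ic$ be the weakly compact convex set of probability measures $\mu$ on $X$ with $T_*\mu=\mu$. The problem is to compute
\begin{equation}\label{eq:prob}
p^\star=\min_{\mu\in\Ic}F(\mu),
\end{equation}
where $F$ is a real-valued convex function of finitely many moments. If $F(\mu)=\int f\,d\mu$, we call $f$ the observable. For continuous $f$ we put $\beta(f)=\min_{\mu\in\Ic}\int f\,d\mu$.

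We write $B$ for the closed Euclidean unit ball and $\Lip(f)$ for the Lipschitz constant of $f$ on $B$. Compactly supported probability measures are compared in the Wasserstein distance
\[
W(\mu,\nu)=\sup\Big\{\int u\,d(\mu-\nu) : u \text{ is $1$-Lipschitz on }\Rb^n\Big\}.
\]
The letters $c$ and $C$ denote positive constants that do not depend on $k$, and $C$ may change from line to line.

\section{Moment hierarchy}\label{sec:hier}
In this section we restate the relaxations of~\cite{khm} in terms of linear functionals. Put $g_0=1$. Let $Q_d$ be the cone of polynomials $\sum_{i\ge0}\sigma_ig_i$ in which each $\sigma_i$ is a sum of squares and $\deg(\sigma_ig_i)\le d$, and let $Q=\bigcup_dQ_d$.

\begin{assumption}\label{as:arch}
The set $\Ic$ is nonempty, and $1-|x|^2\in Q_{d_0}$ for some $d_0\ge2$.
\end{assumption}
Up to a dilation, which does not change the hierarchy, the second condition is the Archimedean assumption of~\cite{khm}. It implies $X\subset B$.

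The feasible set $\Lc_k$ of the relaxation of order $k$ consists of the linear functionals $L$ on $\Rb[x]_{kD}$ such that
\begin{equation}\label{eq:feas}
L(1)=1,\qquad L\ge0\ \text{on } Q_{kD},\qquad L(p\circ T)=L(p)\ \text{ for all }p\in\Rb[x]_k.
\end{equation}
The second condition says that the moment and localizing matrices are positive semidefinite. With the numbers $L(x^\alpha)$ in the role of moments, the optimal value is
\[
p_k=\inf_{L\in\Lc_k}F(L).
\]
Every $\mu\in\Ic$ defines an element of $\Lc_k$, so $p_k\le p^\star$.

\section{Reconstruction of measure from moments}\label{sec:rec}
In this section we associate a probability measure $\nu_L$ with each $L\in\Lc_k$ and estimate how far it is from being invariant.

\subsection{A polynomial kernel}
Let $S$ be the unit sphere in $\Rb^{n+1}$, with points $\xi=(x,t)$, $x\in B$, and normalized surface measure $\sigma$. Let $\Pc_d$ be the space of restrictions to $S$ of polynomials of degree at most $d$, with the supremum norm. We write $\Lip_S$ for the Lipschitz constant in the geodesic distance. For $m\ge1$ put $\ell=\lfloor m/n\rfloor+1$ and define
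\[
J_m(\cos\theta)=c_m\left(\frac{\sin(\ell\theta/2)}{\sin(\theta/2)}\right)^{2n},\qquad
\Kc_mP(\xi)=\int_SJ_m(\xi\cdot\zeta)^2P(\zeta)\,d\sigma(\zeta),
\]
where $c_m$ is chosen so that $\Kc_m1=1$. The Jackson kernel $J_m$ is a polynomial of degree at most $m$. The operator $\Kc_m$ maps continuous functions into $\Pc_{2m}$ and commutes with orthogonal transformations. By the Funk--Hecke formula it maps each $\Pc_d$ into itself.

The quotient of sines is at most $\min(\ell,\pi/\theta)$ in modulus, and it is at least $\ell/2$ for $\theta\le1/\ell$. The integral of its $4n$th power against $\sin^{n-1}\theta\,d\theta$ is therefore at least $\ell^{3n}/C$, while the integral against $\theta\sin^{n-1}\theta\,d\theta$ is at most $C\ell^{3n-1}$. Hence there is $C_0=C_0(n)\ge1$ with
\begin{equation}\label{eq:jackson}
\|\Kc_mP-P\|\le C_0\Lip_S(P)/m.
\end{equation}
We record a classical consequence.

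\begin{lemma}\label{lem:approx}
For every ball $B'\subset\Rb^n$ there is $C$ such that, for every $1$-Lipschitz $u:\Rb^n\to\Rb$ and every $d\ge1$, some $p\in\Rb[x]_d$ satisfies $|p-u|\le C/d$ and $|\nabla p|\le C$ on $B'$.
\end{lemma}
\begin{proof}
We may assume $B'=\frac12B$ and $d\ge2$. Apply $\Kc_m$ with $m=\lfloor d/2\rfloor$ to the function $(x,t)\mapsto u(x)$. The result is even in $t$, so it is the restriction of a polynomial $p(x)$ of degree at most $d$, and~\eqref{eq:jackson} bounds $|p-u|$. One point of $S$ can be taken to another by a rotation that moves no point farther than their distance. Since $\Kc_m$ is an averaging operator commuting with rotations, it does not increase $\Lip_S$. Finally, $x\mapsto(x,\sqrt{1-|x|^2})$ is Lipschitz on $\frac12B$.
\end{proof}

\subsection{Almost invariant approximations}
Let $k\ge2d_0$, $m=\lfloor k/4\rfloor$ and $L\in\Lc_k$. Every $P\in\Pc_d$ can be written uniquely as $P_0(x)+tP_1(x)$, with $\deg P_0\le d$ and $\deg P_1\le d-1$. For $d\le kD$ put $\tilde L(P)=L(P_0)$. If $P\in\Pc_m$, then $2m+d_0\le k$ and Assumption~\ref{as:arch} give
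\[
\tilde L(P^2)=L\big(P_0^2+(1-|x|^2)P_1^2\big)\ge0.
\]
The polynomial $\rho_L(\zeta)=\tilde L\big(\xi\mapsto J_m(\xi\cdot\zeta)^2\big)$ is therefore nonnegative on $S$. By linearity,
\begin{equation}\label{eq:dens}
\int_SP\rho_L\,d\sigma=\tilde L(\Kc_mP)
\end{equation}
for every continuous $P$. In particular $\rho_L\sigma$ is a probability measure. We define $\nu_L$ as its image under $(x,t)\mapsto x$.

Put $g^-=\sum_i\max(0,-g_i)$. The \emph{defect} of a probability measure $\nu$ on $B$ is
\[
\Delta(\nu)=W(\nu,T_*\nu)+\int g^-\,d\nu.
\]
It vanishes exactly when $\nu\in\Ic$.

\begin{theorem}\label{thm:round}
Suppose that Assumption~\ref{as:arch} holds. There are $c,C,k_0$, depending only on $T$ and the $g_i$, such that for all $k\ge k_0$ and $L\in\Lc_k$:
\begin{enumerate}
\item $|L(f)-\int f\,d\nu_L|\le C\Lip(f)/k$ for every polynomial $f$ of degree at most $ck$;
\item $\Delta(\nu_L)\le C/k$.
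\end{enumerate}
\end{theorem}
\begin{proof}
Let $c=1/(16C_0)$ and $d=\lfloor ck\rfloor$, so that $d\le m/(2C_0)$. Bernstein's inequality on great circles gives $\Lip_S(P)\le d\|P\|$ for $P\in\Pc_d$. By~\eqref{eq:jackson}, $I-\Kc_m$ has norm at most $1/2$ on $\Pc_d$. Thus $\Kc_m$ is invertible on $\Pc_d$, with inverse of norm at most $2$. View $f\in\Rb[x]_d$ as an element of $\Pc_d$. Then~\eqref{eq:dens} gives $L(f)=\int(\Kc_m^{-1}f)\rho_L\,d\sigma$, and so
\[
\Big|L(f)-\int f\,d\nu_L\Big|\le\|\Kc_m^{-1}(f-\Kc_mf)\|\le2C_0\Lip(f)/m.
\]
This is part 1.

Let $u$ be $1$-Lipschitz. Apply Lemma~\ref{lem:approx} with degree $\lfloor ck/D\rfloor$ on a ball containing $B\cup T(B)$. The polynomial $p\circ T-p$ has degree at most $ck$ and Lipschitz constant at most $C$. It is annihilated by $L$, and it differs from $u\circ T-u$ by at most $C/k$ on $B$. Part 1 now gives $W(\nu_L,T_*\nu_L)\le C/k$.

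Next fix $i$ and a compact interval containing $0$ and $g_i(B)$. Apply Lemma~\ref{lem:approx} on this interval to $\min(t,0)$, with degree $\lfloor ck/(2\deg g_i)\rfloor$. After subtracting a constant we have a polynomial $p$ with
\[
p(0)=0,\qquad |p'|\le C,\qquad |p(t)-\min(t,0)|\le C/k.
\]
Then $s(t)=p(t)/t$ is a polynomial with $|s|\le C$. Put $h(t)=ts(t)^2$. Its derivative $2p's-s^2$ is bounded by $C$. Using $h=ps$ for $t\ge0$ and $h-t=(p-t)(s+1)$ for $t\le0$, we get $|h(t)-\min(t,0)|\le C/k$. The polynomial $h(g_i)=s(g_i)^2g_i$ has degree at most $ck$ and lies in $Q_{kD}$. By part 1,
\[
\int\min(g_i,0)\,d\nu_L\ge L(h(g_i))-C/k\ge-C/k.
\]
Summing over $i$ completes part 2.
\end{proof}

\begin{remark}[General systems]
Let $\omega(\epsilon)$ be the supremum of $\min_{\mu\in\Ic}W(\nu,\mu)$ over the probability measures $\nu$ on $B$ with $\Delta(\nu)\le\epsilon$. By weak compactness, $\omega(\epsilon)\to0$ as $\epsilon\to0$. Since $F$ is locally Lipschitz, Theorem~\ref{thm:round} gives $p^\star-p_k=O(1/k+\omega(C/k))$. This is a quantitative form of the convergence in~\cite{khm}, valid for every system.
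\end{remark}

\section{Rate of convergence}\label{sec:rate}
In this section we show that $\omega(\epsilon)=O(\epsilon)$ for hyperbolic systems and deduce the rate $O(1/k)$.

\subsection{Hyperbolicity}
A \emph{$\delta$-cycle} is a periodic sequence $(x_j)_{j\in\mathbb Z}$ in $\Rb^n$ with $\dist(x_j,X)\le\delta$ and $|x_{j+1}-T(x_j)|\le\delta$ for all $j$. The \emph{chain recurrent set} $R\subset X$ is the intersection over $\delta>0$ of the closures of the sets of points lying on $\delta$-cycles. Any sequence of $\delta$-cycles with $\delta\to0$ has a subsequence converging termwise to a two-sided orbit in $R$, and every point of $R$ lies on such an orbit. By Poincar\'e recurrence, every $\mu\in\Ic$ is supported in $R$.

\begin{assumption}[Hyperbolicity]\label{as:hyp}
There are $K_0\ge1$ and $\lambda_0\in(0,1)$ with the following property. Along every two-sided orbit $(z_j)$ in $R$, with $A_j$ the Jacobian of $T$ at $z_j$, there are projections $\Pi_j$ such that $A_j\Pi_j=\Pi_{j+1}A_j$, the map $A_j:\ker\Pi_j\to\ker\Pi_{j+1}$ is invertible, and for all $m\ge0$
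\[
\|A_{j+m-1}\cdots A_j\Pi_j\|\le K_0\lambda_0^m,\qquad
\|(A_{j+m-1}\cdots A_j|_{\ker\Pi_j})^{-1}(I-\Pi_{j+m})\|\le K_0\lambda_0^m.
\]
Moreover, $R$ is isolated, in the sense that all periodic orbits contained in some neighborhood of $R$ lie in $X$.
\end{assumption}

The last condition is automatic if $R$ lies in the interior of $X$, or if $X$ contains all periodic orbits. When $X$ contains all periodic orbits, the assumption holds for the H\'enon horseshoes of~\cite{dn}. It also holds then for hyperbolic polynomials in one real variable, which are open and dense in each degree at least two~\cite{kss}.

The next lemma contains the standard shadowing estimates. We include a proof because we need the $\ell^1$ bound and do not assume invertibility. Norms of periodic sequences are taken over one period.

\begin{lemma}\label{lem:close}
Under Assumption~\ref{as:hyp} there are $\delta>0$, $K\ge1$ and $\lambda\in(0,1)$ such that:
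\begin{enumerate}
\item For every $N$-periodic $\delta$-cycle $(x_j)$ there is an $N$-periodic orbit $(z_j)$ in $R$ with $\|x-z\|_p\le K\|e\|_p$ for $p\in\{1,\infty\}$, where $e_j=T(x_j)-x_{j+1}$.
\item If $x,z\in R$ and $v_j=T^jx-T^jz$ satisfies $|v_j|\le\delta$ for $0\le j\le m$, then $|v_j|\le K\lambda^{\min(j,m-j)}(|v_0|+|v_m|)$ for these $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a two-sided orbit in $R$ and vectors $v_a,\dots,v_b$. Solving forward for $\Pi_jv_j$ and backward for $(I-\Pi_j)v_j$ gives, for $a\le j\le b$,
\begin{equation}\label{eq:voc}
|v_j|\le K_0\big(\lambda_0^{j-a}|v_a|+\lambda_0^{b-j}|v_b|\big)+K_0\sum_{i=a}^{b-1}\lambda_0^{|i+1-j|}|v_{i+1}-A_iv_i|.
\end{equation}
Choose $M$ with $K_0\lambda_0^M\le1/8$ and $\eta>0$ with $K_0\eta\sum_{l\in\mathbb Z}\lambda_0^{|l|}\le1/4$. If $\|A_i'-A_i\|\le\eta$ for $|i-j|\le M$, then
\begin{equation}\label{eq:window}
|v_j|\le K_0\sum_{i=j-M}^{j+M-1}|v_{i+1}-A_i'v_i|+\sum_{|l|\le M}\theta_l|v_{j+l}|,
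\end{equation}
where the numbers $\theta_l\ge0$ do not depend on the orbit and have sum at most $1/2$.

For part 1 let $A_i'$ be the Jacobian of $T$ at $x_i$. By the compactness noted above, for small $\delta$ every block of $2M+1$ consecutive terms of a $\delta$-cycle is as close as we wish to a block of an orbit in $R$. Hence~\eqref{eq:window} holds for every $j$. Define $(\Ac v)_j=v_{j+1}-A_j'v_j$ on $N$-periodic sequences. Summing or maximizing~\eqref{eq:window} over a period gives $\|v\|_p\le K_1\|\Ac v\|_p$ for $p\in\{1,\infty\}$, with $K_1=4MK_0$. In particular $\Ac$ is invertible. The sequence $z=x+v$ is an orbit if and only if
\[
v=\Ac^{-1}(e+\mathcal N(v)),\qquad \mathcal N(v)_j=T(x_j+v_j)-T(x_j)-A_j'v_j.
\]
For small $\delta$, each $\mathcal N(v)_j$ is $1/(2K_1)$-Lipschitz in $v_j$ on $|v_j|\le2K_1\delta$. The right-hand side is then a contraction of the ball $\|v\|_\infty\le2K_1\delta$, and its fixed point satisfies $\|v\|_p\le K_1\|e\|_p+\frac12\|v\|_p$ for both values of $p$. The periodic orbit $z$ is close to $R$, so it lies in $X$ and hence in $R$.

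For part 2 extend the orbit of $z$ to a two-sided orbit in $R$. We have $v_{i+1}=A_i'v_i$, where $A_i'$ is the mean of the Jacobian over the segment from $T^iz$ to $T^ix$, and $\|A_i'-A_i\|\le\eta$ for small $\delta$. Then~\eqref{eq:voc} gives $\max_i|v_i|\le2K_0(|v_0|+|v_m|)$, and~\eqref{eq:window} gives $|v_j|\le\frac12\max_{|i-j|\le M}|v_i|$ for $M\le j\le m-M$. Iterating the last inequality proves the claim with $\lambda=2^{-1/M}$.
\end{proof}

\subsection{Distance to the invariant measures}
The following lemma adapts the construction of Lipschitz sub-actions in~\cite{sty}. It has to hold on all of $B$, because $\nu_L$ need not be supported in $X$.

\begin{lemma}\label{lem:sub}
Under Assumptions~\ref{as:arch} and~\ref{as:hyp} there is $\Lambda$ such that for every $f:B\to\Rb$ with $\Lip(f)\le1$ there is a $\Lambda$-Lipschitz function $u:\Rb^n\to\Rb$ with
\begin{equation}\label{eq:sub}
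f-\beta(f)+u\circ T-u+\Lambda g^-\ge0\quad\text{on }B.
\end{equation}
Consequently $\min_{\mu\in\Ic}W(\nu,\mu)\le\Lambda\Delta(\nu)$ for every probability measure $\nu$ on $B$.
\end{lemma}
\begin{proof}
We may assume $\beta(f)=0$, so that $|f|\le2$ on $B$. Choose $\delta_1\in(0,\delta/2]$ such that $x\in B$ and $g^-(x)\le\delta_1$ imply $\dist(x,X)\le\delta$. Partition $B$ into $P$ cells of diameter at most $\delta_1$. For a finite sequence $x_0,\dots,x_N$ in $B$ put
\[
e_j=g^-(x_j)+|x_{j+1}-T(x_j)|\quad(j<N),\qquad e_N=g^-(x_N).
\]
We claim that, for some $\Lambda$ independent of $f$ and of the sequence,
\begin{equation}\label{eq:chain}
\sum_{j=0}^N\big(f(x_j)+\Lambda e_j\big)\ge-\Lambda.
\end{equation}

Call $j$ bad if $e_j>\delta_1$ or $j=N$. There are at most $1+\sum_je_j/\delta_1$ bad indices. Consider a maximal interval of indices that are not bad. Let $i$ be its first index, and let $i'$ be its last index for which $x_{i'}$ lies in the cell of $x_i$. If $i'>i$, the periodic repetition of $x_i,\dots,x_{i'-1}$ is a $\delta$-cycle. The sum of $f$ over the periodic orbit given by Lemma~\ref{lem:close} is nonnegative, and therefore
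\[
\sum_{j=i}^{i'}f(x_j)\ge-K\sum_{j=i}^{i'}e_j-K\delta_1-2.
\]
This also holds if $i'=i$. Repeat the step from $i'+1$. Each step uses a cell that is not visited again in the interval, so the interval is exhausted after at most $P$ steps. Each maximal interval is followed by a bad index. With $\Lambda_1=2+P(K\delta_1+2)$ we obtain
\[
\sum_jf(x_j)\ge-K\sum_je_j-\Lambda_1\Big(1+\sum_je_j/\delta_1\Big),
\]
which proves~\eqref{eq:chain}.

Let $u(x)$ be the infimum of $\Lambda|x-x_0|+\sum_j(f(x_j)+\Lambda e_j)$ over all finite sequences in $B$. It is finite by~\eqref{eq:chain}, and it is $\Lambda$-Lipschitz. Placing $x\in B$ in front of a sequence shows that $u(x)\le f(x)+\Lambda g^-(x)+u(T(x))$, which is~\eqref{eq:sub}.

Integrating~\eqref{eq:sub} against $\nu$ gives $\min_{\mu\in\Ic}\int f\,d(\mu-\nu)\le\Lambda\Delta(\nu)$ for every $1$-Lipschitz $f$. Since $\Ic$ is compact and convex, the minimax theorem lets us exchange the minimum over $\mu$ with the supremum over $f$.
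\end{proof}

\subsection{Convergence of approximations}
\begin{theorem}\label{thm:rate}
Suppose that Assumptions~\ref{as:arch} and~\ref{as:hyp} hold. There are $c,C,k_0$, depending only on $T$ and the $g_i$, such that the following holds.
\begin{enumerate}
\item For every $k\ge k_0$ and $L\in\Lc_k$ there is $\mu\in\Ic$ with $W(\nu_L,\mu)\le C/k$ and
\begin{equation}\label{eq:uniform}
\Big|L(f)-\int f\,d\mu\Big|\le\frac{C\Lip(f)}{k}\qquad\text{whenever }\deg f\le ck.
\end{equation}
\item For every objective $F$ as in~\eqref{eq:prob}, $0\le p^\star-p_k=O(1/k)$.
\item Suppose that $F(\mu)-p^\star\ge\kappa W(\mu,\mu^\star)^s$ on $\Ic$ for some $\mu^\star\in\Ic$, $\kappa>0$ and $s\ge1$. If $L_k\in\Lc_k$ and $F(L_k)\le p_k+1/k$, then $W(\nu_{L_k},\mu^\star)=O(k^{-1/s})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:round} and Lemma~\ref{lem:sub}. By~\eqref{eq:uniform}, for large $k$ the finitely many moments of $L$ entering $F$ are within $O(1/k)$ of those of $\mu$, which lie in a fixed compact set. A real-valued convex function is Lipschitz on bounded sets, so $|F(L)-F(\mu)|=O(1/k)$ uniformly in $L\in\Lc_k$. Since $F(\mu)\ge p^\star$, part 2 follows. For $L=L_k$ the same estimate gives $F(\mu)\le p^\star+O(1/k)$. Hence $W(\mu,\mu^\star)=O(k^{-1/s})$, and the triangle inequality gives part 3.
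\end{proof}

\begin{remark}[Logistic map]
The first example of~\cite{khm}, $T(x)=2x^2-1$ with $g_1=1-x^2$, is not hyperbolic, but part 2 still holds for it. Indeed, if $L\in\Lc_k$, then the functional $\tilde L$ of Section~\ref{sec:rec} is feasible at order $k$ for the map $(x,t)\mapsto(x^2-t^2,2xt)$ on the unit circle. That system satisfies our assumptions (Section~\ref{sec:doubling}), and its invariant measures project to invariant measures of $T$.
\end{remark}

\section{Finite convergence}\label{sec:finite}
In this section Assumptions~\ref{as:arch} and~\ref{as:hyp} are in force and $F(\mu)=\int f\,d\mu$. For a periodic orbit $O\subset X$ let $\mu_O$ be the uniform measure on $O$, and put $q_O(x)=\prod_{z\in O}|x-z|^2$. Let $\Gc$ be the set of polynomials $f$ for which there are a periodic orbit $O\subset X$ and $\kappa>0$ with
\begin{equation}\label{eq:sharp}
\int f\,d(\mu-\mu_O)\ge\kappa W(\mu,\mu_O)\qquad\text{for all }\mu\in\Ic.
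\end{equation}
We show that the hierarchy is exact on $\Gc$, and then that $\Gc$ is open and dense.

\subsection{Exactness of the relaxations}
We need the following case of a theorem of Scheiderer and Marshall.

\begin{lemma}[{\cite[Theorem 9.5.3]{marshall}}]\label{lem:marshall}
Let finitely many polynomials $g_i'$ generate an Archimedean quadratic module $Q'$, and let $h$ be a polynomial that is nonnegative on $X'=\{x:g_i'(x)\ge0\text{ for all }i\}$. Suppose that at each zero of $h$ in $X'$ all $g_i'$ are positive and the Hessian of $h$ is positive definite. Then $h\in Q'$.
\end{lemma}

\begin{theorem}\label{thm:finite}
Let $f\in\Gc$, with $O$ as in~\eqref{eq:sharp}. Then the following holds.
\begin{enumerate}
\item There is a polynomial $u$ with $f-\beta(f)+u\circ T-u\in Q$. Hence $p_k=p^\star$ for all large $k$.
\item For each $d$ and all large $k$, every minimizer $L\in\Lc_k$ agrees with $\mu_O$ on $\Rb[x]_d$.
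\end{enumerate}
\end{theorem}
\begin{proof}
Subtract a constant so that $\beta(f)=\int f\,d\mu_O=0$. Write $O=\{z_j:j\in\mathbb Z/N\mathbb Z\}$ with $z_{j+1}=T(z_j)$, and let $A_j$ be the Jacobian of $T$ at $z_j$. By~\eqref{eq:voc}, the equation $v_{j+1}=A_jv_j$ has no nonzero bounded two-sided solution. So the monodromy matrices $A_{j+N-1}\cdots A_j$ have no eigenvalue of modulus one.

\emph{Step 1: a certificate near $O$.} We construct a polynomial $u_0$ such that $h_0=f+u_0\circ T-u_0$ has value zero, gradient zero and positive definite Hessian at each $z_j$. By Hermite interpolation we may prescribe the $2$-jets of $u_0$ on $O$ freely. The equations $u_0(z_j)-u_0(z_{j+1})=f(z_j)$ are solvable because $\sum_jf(z_j)=0$. The equations $\nabla u_0(z_j)-A_j^\top\nabla u_0(z_{j+1})=\nabla f(z_j)$ are solvable because $1$ is not an eigenvalue of the monodromy. Now split a vector at $z_j$ as $v=v^s+v^u$ along the stable and unstable subspaces of the monodromy. Let $v^s_m$ be the $m$th forward image of $v^s$ and $v^u_{-m}$ the $m$th backward image of $v^u$ within the unstable subspaces. The quadratic forms
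\[
P_j(v)=\sum_{m\ge1}|v^u_{-m}|^2-\sum_{m\ge0}|v^s_m|^2
\]
satisfy $P_{j+1}(A_jv)-P_j(v)=|v^u|^2+|v^s|^2$. Adding a large common multiple of $P_j(x-z_j)$ to the jet of $u_0$ at each $z_j$ makes the Hessians of $h_0$ positive definite.

\emph{Step 2: a continuous certificate on $X$.} Choose $r>0$ such that $h_0>0$ wherever $0<\dist(\cdot,O)<r$. Since $W(\mu,\mu_O)\ge\int\dist(\cdot,O)\,d\mu$, condition~\eqref{eq:sharp} gives $\beta(h_0-\kappa\dist(\cdot,O))=0$. By Lemma~\ref{lem:sub} there is a Lipschitz function $w$ on $\Rb^n$ with
\[
h_0+w\circ T-w\ge\kappa\dist(\cdot,O)\quad\text{on }X.
\]
On $O$ this says $w(z_{j+1})\ge w(z_j)$. So $w$ is constant on $O$, and we may take it to be zero there. Put $\eta=\kappa r/3$ and
\[
u_1=\operatorname{sign}(w)\max(|w|-\eta,0),\qquad h_1=h_0+u_1\circ T-u_1.
\]
Since $u_1$ is a nondecreasing $1$-Lipschitz function of $w$, the difference $u_1\circ T-u_1$ lies between $0$ and $w\circ T-w$. Also $|u_1-w|\le\eta$. On $X$ we therefore have both
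\[
h_1\ge\min\big(h_0,\kappa\dist(\cdot,O)\big)\qquad\text{and}\qquad h_1\ge\kappa\dist(\cdot,O)-2\eta.
\]
The first bound is positive where $0<\dist(\cdot,O)<r$, and the second where $\dist(\cdot,O)\ge r$. Near $O$ we have $u_1=0$ and $h_1=h_0$. By Step 1 and compactness, $h_1\ge c_1q_O$ on $X$ for some $c_1>0$.

\emph{Step 3: a polynomial certificate.} The function $u_1/q_O^2$, extended by zero to $O$, is continuous. For any $\tau>0$ the Weierstrass theorem gives a polynomial $p$ with $|u_1-q_O^2p|\le\tau q_O^2$ on $X\cup T(X)$. Put $u=u_0+q_O^2p$ and $h=f+u\circ T-u$. Since $T(O)=O$, we have $q_O^2+q_O^2\circ T\le Cq_O$ on $X$. Thus $h\ge c_1q_O/2$ on $X$ when $\tau$ is small. Moreover $h$ and $h_0$ have the same $2$-jets on $O$. It follows that, on some neighborhood of $X$ in $\Rb^n$, $h$ is nonnegative and vanishes only on $O$. For small $\epsilon>0$, Lemma~\ref{lem:marshall} applies with the generators $g_i+\epsilon$ and $2-|x|^2$. These belong to $Q$, so $h\in Q$. For large $k$ every $L\in\Lc_k$ then satisfies $L(f)=L(h)\ge0$, which proves part 1.

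For part 2 let $|\alpha|\le d$. For small $\epsilon>0$ both polynomials $f\pm\epsilon x^\alpha$ satisfy~\eqref{eq:sharp} with the same orbit and with $\kappa/2$. By part 1, for large $k$ and all $L\in\Lc_k$,
\[
L(f)\pm\epsilon L(x^\alpha)\ge\pm\epsilon\int x^\alpha\,d\mu_O.
\]
A minimizer has $L(f)=0$, so $L(x^\alpha)=\int x^\alpha\,d\mu_O$.
\end{proof}

\subsection{Genericity}
Here we follow~\cite{contreras,hlmxz}, arranging the argument so that the perturbation is a polynomial and the conclusion is~\eqref{eq:sharp}. Let $\gamma(O)$ be the minimum of $\delta$ and of the distances between distinct points of $O$. The two parts of Lemma~\ref{lem:close} show that the Lipschitz map $T:R\to R$ has the Anosov shadowing property of~\cite{hlmxz}. The following result, which builds on~\cite{bq}, therefore applies.

\begin{lemma}[{\cite[Proposition 3.1]{hlmxz}}]\label{lem:orbit}
For every nonempty compact $Z\subset R$ with $T(Z)\subset Z$ and every $\tau>0$ there is a periodic orbit $O\subset R$ with $\sum_{z\in O}\dist(z,Z)\le\tau\gamma(O)$.
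\end{lemma}

\begin{lemma}\label{lem:exc}
Let $O\subset R$ be a periodic orbit. Put $r=\gamma(O)/(1+\Lip(T))$, $E=\{x\in R:\dist(x,O)\ge r\}$ and $C_1=4K/(1-\lambda)$. If $\phi$ is Lipschitz on $B$ and nonnegative on $R$, then for all integers $J\ge0$ and all $\mu\in\Ic$
\[
\int\phi\,d(\mu-\mu_O)\ge-\Big((2J+2)\sum_{z\in O}\phi(z)+C_1r\lambda^J\Lip(\phi)\Big)\mu(E).
\]
\end{lemma}
\begin{proof}
Let $x_0,\dots,x_m$ be consecutive points of an orbit in $R\setminus E$, and choose $z_j\in O$ with $|x_j-z_j|<r$. Then $|z_{j+1}-T(z_j)|<\gamma(O)$, so $z_{j+1}=T(z_j)$. Lemma~\ref{lem:close} gives
\begin{equation}\label{eq:follow}
|x_j-z_j|\le2Kr\lambda^{\min(j,m-j)}.
\end{equation}
By ergodic decomposition we may assume that $\mu$ is ergodic. If $\mu(E)=0$, then~\eqref{eq:follow} shows that almost every orbit converges to $O$, so $\mu=\mu_O$.

Otherwise, cut a typical orbit after each visit to $E$. Each piece is a block $x_0,\dots,x_m$ as above, possibly empty, followed by one point of $E$. Put $\Sigma=\sum_{z\in O}\phi(z)$ and $\bar\phi=\Sigma/|O|$. The sum of $\phi(z_j)-\bar\phi$ over any interval of indices is at least $-\Sigma$, because full periods contribute zero. By~\eqref{eq:follow}, the sum of $\phi(x_j)-\bar\phi$ over $J\le j\le m-J$ is then at least $-\Sigma-C_1r\lambda^J\Lip(\phi)$. Each of the at most $2J+1$ other points of the piece contributes at least $-\Sigma$. The pieces occur with frequency $\mu(E)$, and Birkhoff's theorem gives the result.
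\end{proof}

\begin{theorem}\label{thm:generic}
The set $\Gc$ is open and dense in $\Rb[x]$ for the norm of $C^1(B)$. In particular, the hierarchy has finite convergence for an open and dense set of polynomial observables.
\end{theorem}
\begin{proof}
A perturbation with Lipschitz constant less than $\kappa$ preserves~\eqref{eq:sharp} with a smaller constant, so $\Gc$ is open.

Let $f$ be a polynomial and $\epsilon>0$. By Lemma~\ref{lem:sub} there is a Lipschitz $u$ such that $\phi=f-\beta(f)+u\circ T-u$ is nonnegative on $X$. It vanishes on the support $Z$ of a minimizing measure. Choose $J$ with $C_1\lambda^J\Lip(\phi)\le\epsilon/2$. Since $\phi\le\Lip(\phi)\dist(\cdot,Z)$ on $X$, Lemma~\ref{lem:orbit} with $\tau$ small gives an orbit $O$ with $(2J+2)\sum_{z\in O}\phi(z)\le\epsilon r/2$. Lemma~\ref{lem:exc} yields
\[
\int f\,d(\mu-\mu_O)\ge-\epsilon r\,\mu(E)\qquad(\mu\in\Ic).
\]
The same lemma with $J=0$, applied to $1$-Lipschitz functions with values in $[0,2]$ on $B$, yields $W(\mu,\mu_O)\le(4|O|+C_1r)\mu(E)$.

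Mollify $8\epsilon\max(\dist(\cdot,O)-r/2,0)$ at radius $r/4$. The resulting smooth function $\psi_0\ge0$ is $8\epsilon$-Lipschitz, vanishes near $O$, and is at least $2\epsilon r$ on $E$. Approximate $\psi_0/q_O$ in $C^1(B)$ by a polynomial $p$, and add a small constant so that $p\ge\psi_0/q_O$ on $B$. Then $\psi=q_Op$ vanishes on $O$ and satisfies $\psi\ge\psi_0$ on $B$. For a close enough approximation $\Lip(\psi)\le9\epsilon$, and hence $|\psi|\le18\epsilon$ on $B$. Finally,
\[
\int(f+\psi)\,d(\mu-\mu_O)\ge\epsilon r\,\mu(E)\ge\frac{\epsilon r}{4|O|+C_1r}\,W(\mu,\mu_O),
\]
so $f+\psi\in\Gc$.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}
In this section we show that the exponent in Theorem~\ref{thm:rate} cannot be improved and that Assumption~\ref{as:hyp} cannot be dropped. Let $\bar p_k$ be the minimum of $F$ over the probability measures $\mu$ on $X$ with $\int(p\circ T-p)\,d\mu=0$ for all $p\in\Rb[x]_k$. Then $p_k\le\bar p_k\le p^\star$. We bound $p^\star-\bar p_k$ from below, so no strengthening of the positivity constraints in~\eqref{eq:feas} avoids these bounds.

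\subsection{Doubling map}\label{sec:doubling}
Let $T(z)=z^2$ on $\mathbb C=\Rb^2$, and let $X$ be the unit circle, described by $\pm(1-|z|^2)\ge0$. Both assumptions hold: we can take $\Pi_j=0$, and the only periodic point off the circle is $0$. Put
\[
a_j=2^{-j}\pi,\qquad b=\frac{\sum_{j\ge0}(1-\cos a_j)}{\sum_{j\ge0}\sin a_j},\qquad f=1-x_1-bx_2.
\]

\begin{theorem}\label{thm:lower}
For this system the following holds.
\begin{enumerate}
\item For the observable $f$ and all large $k$,
\[
k^{-1}e^{-C\sqrt{\log k}}\le p^\star-\bar p_k\le p^\star-p_k\le Ck^{-1}.
\]
\item For no $c>0$ can the factor $C/k$ in~\eqref{eq:uniform} be replaced by $o(1/k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We write $f(\theta)=1-\cos\theta-b\sin\theta$. The numerator of $b$ lies in $[3,3+\pi^2/24]$ and the denominator in $[2,1+\pi/2]$. Hence $1<b<\sqrt3$, that is, $b=\tan\theta_0$ with $\theta_0\in(\pi/4,\pi/3)$, and $f(\theta)=1-\cos(\theta-\theta_0)/\cos\theta_0$.

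\emph{Step 1: $p^\star=0$.} For real $x$ put
\[
U(x)=-\sum_{i\ge1}f(2^{-i}x),\qquad H(x)=U(x)-U(x+2\pi).
\]
Then $U(2x)=U(x)-f(x)$, and all derivatives of $U$ of positive order are bounded by $2$. The choice of $b$ gives $U(2\pi)=0$. So $U(0)=U(2\pi)=U(4\pi)=0$ and $H(0)=H(2\pi)=0$. The formula for a difference of cosines gives
\[
H(x)=\frac{2}{\cos\theta_0}\,G\Big(\frac{x+\pi}2\Big),\qquad G(t)=\sum_{i\ge0}\sin(2^{-i-1}\pi)\sin(2^{-i}t-\theta_0).
\]
Separating the term $i=0$, we find
\[
|G'(t)-\cos(t-\theta_0)|\le\pi/6,\qquad|G''(t)+\sin(t-\theta_0)|\le1/3.
\]
Let $t_1=\theta_0+5\pi/6$. On $[t_1,3\pi/2]$ we have $\cos(t-\theta_0)\le-1/\sqrt2$, so $G$ decreases strictly to $G(3\pi/2)=0$. On $[\pi/2,t_1]$ we have $\sin(t-\theta_0)\ge1/2$, so $G$ is concave there, with $G(\pi/2)=0<G(t_1)$. Therefore
\begin{equation}\label{eq:H}
H\ge0\ \text{ on }[0,2\pi],\qquad H'(0)>0.
\end{equation}
Let $\bar U$ be the $2\pi$-periodic extension of $U|_{[0,2\pi]}$. The function $f(\theta)+\bar U(2\theta)-\bar U(\theta)$ equals $0$ on $[0,\pi]$ and $H(2\theta-2\pi)$ on $[\pi,2\pi]$. Hence $p^\star\ge0$, and the fixed point $\theta=0$ gives $p^\star=0$.

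\emph{Step 2: a dual solution.} Let $k$ be large, and put $\epsilon=k^{-2}-\bar p_k\in[k^{-2},2]$ and $N=\lceil4\log_2k\rceil$. By the minimax theorem there is a trigonometric polynomial $u$ of degree at most $k$ with $u(0)=0$ and
\[
f(\theta)+u(2\theta)-u(\theta)\ge-\epsilon\qquad\text{for all }\theta.
\]
Let $V=\max u-\min u$. Within $2^{-N}\pi$ of a maximum point of $u$ there is a point $\theta$ such that $2^N\theta$ is a minimum point. Iterating the last inequality and using Bernstein's inequality gives $V\le CN+2^{-N}\pi kV$, so $V\le C\log k$. The function $w=u-U$ on $\Rb$ therefore satisfies
\[
w(0)=w(2\pi)=0,\qquad w(2x)\ge w(x)-\epsilon,\qquad|w^{(m)}|\le Ck^m\log k\quad(m\ge1),
\]
with $C$ independent of $m$. Put $\eta=(N+1)\epsilon$. For $|x|\le2\pi$ we get $w(x)\ge w(2^{-N}x)-N\epsilon\ge-\eta$. Since $2^{j+1}a_j=2\pi$, we also get $w(a_j)\le(j+1)\epsilon$. Thus
\begin{equation}\label{eq:nodes}
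|w(a_j)|\le\eta\qquad(0\le j<N).
\end{equation}
On the other hand, the periodicity of $u$ and~\eqref{eq:H} give
\begin{equation}\label{eq:corner}
w(-x)=w(2\pi-x)-H(-x)\ge\tfrac12H'(0)\,x-\eta
\end{equation}
for $0\le x\le x_0$, where $x_0>0$ does not depend on $k$.

\emph{Step 3: extrapolation.} Choose $J$ with $1/(4k)<a_J\le1/(2k)$, and put $m=\lceil3\sqrt{\log_2k}\,\rceil$ and $x=a_{J+m}$. For large $k$ we have $J+m\le N$. Interpolate $w$ at the $m$ nodes $a_J,\dots,a_{J+m-1}$ and evaluate at $-x$. The Lagrange basis polynomial of the node $a_i$ has there the modulus
\[
\prod_{l\ne i}\frac{x+a_l}{|a_i-a_l|}\le\prod_{l\ne i}\frac{a_i+a_l}{|a_i-a_l|}\le\prod_{s\ge1}\left(\frac{1+2^{-s}}{1-2^{-s}}\right)^2<\infty.
\]
The interpolation error is at most
\[
Ck^m\log k\prod_{l=J}^{J+m-1}2a_l\le C\,2^{-m(m-1)/2}\log k\le k^{-2}\le\eta.
\]
By~\eqref{eq:nodes}, $w(-x)\le Cm\eta$. Comparing with~\eqref{eq:corner} gives $2^{-m}/(4k)\le x\le CmN\epsilon$. Since $p^\star-\bar p_k=\epsilon-k^{-2}$, the lower bound in part 1 follows. The upper bound is Theorem~\ref{thm:rate}.

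\emph{Step 4: part 2.} Fix $\ell\ge1/c$ with $\bar p_\ell<0$, and let $\nu$ attain $\bar p_\ell$. For odd $m$, let $\nu_m$ be obtained from $\nu$ by spreading the mass of each point equally over its $m$th roots. Its Fourier coefficient $\hat\nu_m(j)$ equals $\hat\nu(j/m)$ if $m$ divides $j$, and is zero otherwise. Since $m$ is odd, $\hat\nu_m(2j)=\hat\nu_m(j)$ for $|j|\le m\ell$. So $\nu_m$ is feasible at order $k=m\ell$. The polynomial $f_m(z)=f(z^m)$ has degree $m\le ck$ and $\Lip(f_m)\le2m=2k/\ell$. Since $z\mapsto z^m$ commutes with $T$, we have $\int f_m\,d\mu\ge0$ for all $\mu\in\Ic$. But $\int f_m\,d\nu_m=\bar p_\ell$. The left side of~\eqref{eq:uniform} is therefore at least $|\bar p_\ell|\ge\frac12\ell|\bar p_\ell|\Lip(f_m)/k$, for every $\mu\in\Ic$ and every odd $m$.
\end{proof}

\subsection{A quadratic map with arbitrarily slow convergence}
Let $X\subset\mathbb C^3\times\Rb=\Rb^7$ be the convex body of points $(a,y,s,t)$ at which $1-|a|^2$, $1-|y|^2$, $1-|s|^2$ and $t(1-t)$ are nonnegative. This description is Archimedean, because $1-t^2=(1-t)^2+2t(1-t)$. For a parameter $\zeta$ on the unit circle define
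\[
T_\zeta(a,y,s,t)=\big(a,\ ay,\ ys,\ \varphi_w(t)\big),\qquad\varphi_w(t)=\tfrac{39}{10}\,t(1-t)+w,\qquad w=\frac{|a-\zeta|^2}{400}.
\]
This map is quadratic. On $X$ we have $w\le0.01$ and $0\le\varphi_w\le0.985$, so $T_\zeta(X)\subset X$. The observable is $f=20t-\operatorname{Re}s$.

The first three coordinates form a skew shift, which lowers the objective when $a$ is a root of unity. The last coordinate cancels this gain unless $a=\zeta$, but a relaxation of fixed order does not detect the cancellation when $a$ is close to $\zeta$.

\begin{theorem}\label{thm:slow}
Let $(\epsilon_k)$ be any sequence of positive numbers tending to zero. For a residual set of parameters $\zeta$ we have $p^\star-p_k\ge p^\star-\bar p_k\ge\epsilon_k$ for infinitely many $k$.
\end{theorem}
\begin{proof}
\emph{Step 1: $p^\star=0$ if $\zeta$ is not a root of unity.} The fixed point $(\zeta,0,0,0)$ shows that $p^\star\le0$. Let $\mu\in\Ic$ be ergodic, so that $a$ is constant almost everywhere.

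Suppose that $a\ne\zeta$, so that $w>0$. We have $\varphi_w(t)\ge t+w$ on $[0,0.05]$, and by concavity $\varphi_w$ maps $[0.05,0.985]$ into itself. Every orbit therefore eventually satisfies $20t\ge1$, and $\int f\,d\mu\ge0$.

Suppose that $a=\zeta$. Invariance gives $\int y^m\bar y^l\,d\mu=\zeta^{m-l}\int y^m\bar y^l\,d\mu$. So the functions $y^m$, $m\ge0$, are orthogonal in $L^2(\mu)$, with norms at most one. By Bessel's inequality, $\gamma_m=\int y^ms\,d\mu$ tends to zero. Invariance also gives $\gamma_m=\zeta^m\gamma_{m+1}$, so $|\gamma_m|$ is constant. Hence $\int s\,d\mu=\gamma_0=0$ and $\int f\,d\mu\ge0$.

\emph{Step 2: the last coordinate.} We claim that for all $k\ge1$ and $\eta>0$ there is $w(k,\eta)>0$ such that, for $0\le w<w(k,\eta)$, some probability measure $\nu_w$ on $[0,1]$ satisfies
\begin{equation}\label{eq:nuw}
\int t\,d\nu_w<\eta,\qquad\int\big(\varphi_w(t)^j-t^j\big)\,d\nu_w=0\quad(1\le j\le k).
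\end{equation}
The map $\varphi_0$ has infinitely many periodic orbits by~\cite[Theorem~1]{liyorke}, since it sends some $t_1\in(0.1,0.5)$ successively to $0.5$, to $0.975$ and to a point below $0.1$. Let $P$ be a finite union of periodic orbits that contains the fixed point $0$ and has more than $2k$ points. Let $M_w$ be the $k\times|P|$ matrix with entries $\varphi_w(t)^j-t^j$, $t\in P$. If $p$ is nonconstant of degree at most $k$, then $p\circ\varphi_0-p$ is nonzero of degree at most $2k$, so it does not vanish on all of $P$. Thus $M_0$ has full row rank, and the orthogonal projection onto $\ker M_w$ is continuous at $w=0$.

Take a $\varphi_0$-invariant probability vector on $P$ with positive entries and so much mass at $0$ that its mean is less than $\eta$. It lies in $\ker M_0$. For small $w$, projecting it onto $\ker M_w$ and normalizing gives $\nu_w$.

\emph{Step 3: feasible measures.} Let $q$ be an odd prime and $a$ a primitive $q$th root of unity. Under the first three components of $T_\zeta$, the orbit of $(a,1,s_0)$ is $(a,a^j,s_0a^{j(j-1)/2})$, which has period $q$. The Gauss sum $\sum_{j=0}^{q-1}a^{j(j-1)/2}$ has modulus $\sqrt q$. For a suitable $s_0$ of modulus one, the uniform measure $\mu_a$ on this orbit therefore satisfies $\int\operatorname{Re}s\,d\mu_a=q^{-1/2}$.

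Put $\eta_q=1/(40\sqrt q)$ and suppose that $w=|a-\zeta|^2/400<w(k,\eta_q)$. Testing on monomials and using~\eqref{eq:nuw} shows that $\mu_a\otimes\nu_w$ satisfies the invariance equations up to degree $k$. Hence
\begin{equation}\label{eq:gap}
\bar p_k\le20\eta_q-q^{-1/2}=-\frac1{2\sqrt q}.
\end{equation}

\emph{Step 4: choice of $\zeta$.} For each odd prime $q$ choose $k_q\ge q$ with $\epsilon_{k_q}\le1/(2\sqrt q)$. Let $V_q$ be the set of $\zeta$ such that $|a-\zeta|^2/400<w(k_q,\eta_q)$ for some primitive $q$th root of unity $a$. For every $m$, the set $\bigcup_{q\ge m}V_q$ is open and dense in the circle. So the parameters that lie in infinitely many $V_q$ and are not roots of unity form a residual set. For each of them, Step 1 and~\eqref{eq:gap} give $p^\star-\bar p_{k_q}\ge\epsilon_{k_q}$ for infinitely many $q$.
\end{proof}

\section{Conclusion}
The speed of the moment hierarchy for invariant measures is governed by the dynamics. In general it can be arbitrarily slow. For hyperbolic systems the error is $O(1/k)$, the exponent is optimal, and a generic polynomial observable is handled exactly at a finite order.

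Some questions remain. For a fixed observable, our upper and lower bounds differ by the factor $e^{C\sqrt{\log k}}$. The perturbation in Theorem~\ref{thm:generic} may raise the degree, and we do not know whether finite convergence is generic among observables of a fixed degree. We have also not treated continuous-time systems or Markov processes.

\end{document}
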